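# How Many Hermitian Laplacians Does Digraph Clustering Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Laenen and Sun showed that a single eigenvector of a Hermitian Laplacian recovers the $k$ clusters that maximise the flow ratio of a digraph, with relative error $O(k^3/\gamma)$ for a gap parameter $\gamma$. We determine, up to absolute constants, how far this approach can be improved. For even $k$, the best error obtainable from the bottom eigenvectors of $r$ Hermitian Laplacians is $\Theta(k^{1+1/r}/\gamma)$. The lower bound holds for every fixed choice of the $r$ complex phases, every rounding procedure, and any fixed number of bottom eigenvectors per matrix. Hence one Laplacian gives $\Theta(k^2/\gamma)$, and error $O(k/\gamma)$ takes $\Theta(\log k)$ Laplacians.

We also settle the behaviour of the original $k$-means algorithm. It can lose an entire cluster when $\gamma$ is a small multiple of $k^3$, and its worst-case error drops to $\Theta(k^2/\gamma)$ once $\gamma$ is a large multiple of $k^3$. For odd $k\ge3$ the gap parameter never exceeds $26$, so no digraph satisfies the original hypothesis.

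## 1 Introduction

In many directed networks the clusters form a chain $S_{k-1}\to\dots\to S_0$, and most of the edge weight runs from one cluster to the next. Such a chain can be detected by multiplying each edge by a complex number $z$ of modulus one, which we call a *phase*. If every edge follows the chain, the bottom eigenvector of the resulting Hermitian Laplacian places the cluster $S_j$ at the point $z^j$. A two-dimensional embedding can therefore describe any number of clusters.

Laenen and Sun [7] turned this observation into a guarantee for general digraphs. Their algorithm, `SimpleHerm`, runs $\alpha$-approximate $k$-means on one such embedding. If their gap parameter $\gamma$ is a large multiple of $\alpha k^3$, it recovers every optimal cluster with relative error $O(\alpha k^3/\gamma)$. The factor $k^3$ has three possible sources: the analysis, the use of $k$-means, and the compression of $k$ clusters into one eigenvector. We find the contribution of each.

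**Our contribution.** The table summarises our results for large even $k$. Its middle column is the gap needed to bring the error below a small constant. All implicit constants are independent of $k$, $r$, $\alpha$ and $\gamma$.

| Method | Gap needed | Worst-case error above that gap |
|---|---|---|
| `SimpleHerm`, as analysed in [7] | $O(\alpha k^3)$ | $O(\alpha k^3/\gamma)$ |
| `SimpleHerm` (Theorems 4.2, 5.3, 5.4) | $\Theta(\alpha k^3)$ | $\Theta(k^2/\gamma)$ |
| Best algorithm with one phase | $\Theta(k^2)$ | $\Theta(k^2/\gamma)$ |
| Best algorithm with $r$ phases (Theorems 4.2, 5.3) | $\Theta(k^{1+1/r})$ | $\Theta(k^{1+1/r}/\gamma)$ |

The main result is the lower bound in the last row. For any $r$ phases, we construct two weighted digraphs with *exactly* the same degrees, bottom eigenvalues and bottom eigenvectors, whose optimal clusters differ by the stated amount. These digraphs have gap $\gamma$ at every phase, whereas the matching algorithm needs the gap only at the phases it uses. The upper bound rests on a new structure theorem, which bounds the volume of badly embedded vertices directly instead of through their mean squared displacement. Considering only even $k$ loses nothing, because the gap is bounded for odd $k$ (Proposition 3.2).

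**Related work.** Hermitian clustering of digraphs was analysed for block models by Cucuringu et al. [3], and for general digraphs by Laenen and Sun [7], who adapted the method of Peng, Sun and Zanetti [9]. The closest later work is by Tyler and Zanetti [13]. They argue that the analysis in [7] does not explain the practical performance of spectral clustering, and they prove a structure theorem for a different cost function. Proposition 3.2 supports their criticism. To our knowledge, the structure theorems in this line of work are all mean-square estimates, and no lower bound against arbitrary rounding was known.

Cheeger inequalities for these matrices appear in [8, 14]. The idea of combining several phases comes from angular synchronisation [4, 10] and from positional encodings. In the latter setting, Huang, Wang and Li [5] show that one phase cannot determine certain walk counts from the encodings of two vertices, while sufficiently many phases can. Their results do not involve a gap or a clustering error. Methods that read the whole graph, such as semidefinite programming for unique games on expanders [1], are outside the scope of our lower bound.

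## 2 Preliminaries

Let $G=(V,E,w)$ be a weighted digraph without loops or isolated vertices. We write $d_u$ for the sum of the in-degree and out-degree of $u$, $D$ for the diagonal matrix of these degrees, and $\mathrm{vol}(S)=\sum_{u\in S}d_u$. Functions $F:V\to\mathbb C$ carry the norm $\|F\|_d^2=\sum_ud_u|F(u)|^2$ and the associated inner product.

Let $\mathbb T$ be the unit circle and $A$ the adjacency matrix of $G$. For $z\in\mathbb T$, the Hermitian Laplacian is
$$\mathcal L_z=I-D^{-1/2}(zA+\bar zA^{\top})D^{-1/2},$$
with eigenvalues $0\le\lambda_1\le\lambda_2\le\cdots$. If $f$ is an eigenvector, we call $D^{-1/2}f$ an *eigenfunction*. The Rayleigh quotient of $D^{1/2}F$ equals $\mathcal E_z(F)/\|F\|_d^2$, where
$$\mathcal E_z(F)=\sum_{u\to v}w(u,v)\,|F(u)-zF(v)|^2 .$$
The phase used in [7] is $\omega=\exp(2\pi\mathrm i/\lceil2\pi k\rceil)$. Its argument lies in $[1/(k+1),1/k]$.

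Let $\mathcal S=(S_0,\dots,S_{k-1})$ be a partition of $V$ into $k\ge2$ non-empty sets, and set $h(u)=j$ for $u\in S_j$. An edge $u\to v$ is *satisfied* if $h(u)=h(v)+1$, and *violated* otherwise. Let $b_u$ be the weight of the violated edges at $u$, and put
$$V_j=\mathrm{vol}(S_j),\qquad w_j=w(S_j,S_{j-1}),\qquad B_j=\sum_{u\in S_j}b_u,\qquad \beta(\mathcal S)=\frac{\sum_jB_j}{\mathrm{vol}(V)} .$$
The *flow ratio* is $\Phi(\mathcal S)=\sum_{j=1}^{k-1}w_j/(V_j+V_{j-1})$, and $\mathcal S$ is *optimal* if it maximises $\Phi$. Define the *defect* by $\delta(\mathcal S)=1-4\Phi(\mathcal S)/k$. With $w_0=w_k=0$ we have $V_j=B_j+w_j+w_{j+1}$, and therefore
$$k\,\delta(\mathcal S)=\sum_{j=0}^{k-1}\frac{B_j}{V_j}+\sum_{j=1}^{k-1}w_j\,\frac{(V_j-V_{j-1})^2}{V_jV_{j-1}(V_j+V_{j-1})}. \tag{1}$$

Let $\delta_k(G)$ be the defect of an optimal partition. As in [7], we only consider digraphs with $\delta_k(G)>0$. The *gap at $z$* is
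$$\gamma_k(G,z)=\lambda_2(\mathcal L_z)/\delta_k(G).$$
The parameter of [7] is $\gamma_k(G,\omega)$.

An output $(A_0,\dots,A_{k-1})$ has *error at most $\varepsilon$* if, for every optimal $\mathcal S$, its parts can be renumbered so that $\mathrm{vol}(A_j\triangle S_j)\le\varepsilon\,\mathrm{vol}(S_j)$ for all $j$. Theorem 4.4 of [7] gives error $48k^3(1+\alpha)/(\gamma_k(G,\omega)-1)$, provided that this number lies in $(0,1/2]$.

## 3 What the bottom eigenvectors encode

We first describe the digraphs that have a large gap. The flow ratio does not prescribe the volumes of the clusters, but a gap of order $k$ makes them comparable.

**Lemma 3.1.** *If $\gamma_k(G,z)\ge200k$ for some $z$, then every optimal partition $\mathcal S$ satisfies $\max_jV_j\le2\min_jV_j$ and $\beta(\mathcal S)\le2\delta_k(G)$.*

A large gap also forces the clusters to come in weakly connected pairs, which is impossible when $k$ is odd.

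**Proposition 3.2.** *Let $z\in\mathbb T$ and $\gamma=\gamma_k(G,z)$.*

1. *If $k\ge3$ is odd, then $\gamma\le26$.*
2. *If $k$ is even and $\gamma\ge28$, then every optimal partition satisfies $w_\ell/(V_\ell+V_{\ell-1})\le\sqrt{2/\gamma}$ for all even $\ell\in[2,k-2]$.*

Now fix phases $Z=(z_1,\dots,z_r)$. Let $F_i$ be a bottom eigenfunction of $\mathcal L_{z_i}$ with $\|F_i\|_d^2=\mathrm{vol}(V)$. Define the embedding and the ideal centres by
$$F(u)=\frac1{\sqrt r}\big(F_1(u),\dots,F_r(u)\big),\qquad p_j=\frac1{\sqrt r}\big(z_1^j,\dots,z_r^j\big).$$
The next theorem applies to every partition, whether or not it is optimal and whatever the parity of $k$.

**Theorem 3.3.** *Let $\mathcal S$ be a $k$-way partition, let $\beta=\beta(\mathcal S)$, and let $0<\lambda\le\min_i\lambda_2(\mathcal L_{z_i})$. After each $F_i$ is multiplied by a suitable element of $\mathbb T$, the displacement $\psi(u)=\|F(u)-p_{h(u)}\|$ has the following properties.*

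1. *$\|\psi\|_d^2\le(4\beta/\lambda)\,\mathrm{vol}(V)$.*
2. *For every $\eta\in(0,1]$ with $\beta/\lambda\le\eta^2/100$,*
$$\mathrm{vol}\{u:\psi(u)\ge\eta\}\le\frac{16\beta}{\lambda\eta}\,\mathrm{vol}(V).$$

Part 1 is the usual estimate, in the style of [7, 9]. Combined with Markov's inequality, it gives a tail of order $\eta^{-2}$. Part 2 improves this to $\eta^{-1}$ with no dependence on $r$. For one phase the relevant scale is $\eta\approx1/k$, so the gain is a factor of $k$.

## 4 Algorithm

### 4.1 Algorithm Description

Put $\Delta=k^{-1/r}/4$ and $\eta=\Delta/10$. We call $Z$ *separated* if $\|p_j-p_\ell\|\ge\Delta$ for all $0\le j<\ell<k$. Given a separated $Z$, we compute the embedding $F$ and round it in one of two ways.

**Ball rounding.** Repeat the following step $k$ times. Choose a vertex $c$ that maximises the volume of the unassigned vertices embedded within distance $2\eta$ of $F(c)$, and form a cluster from all unassigned vertices within distance $4\eta$ of $F(c)$. At the end, add any remaining vertices to the last cluster. This is a variant of the greedy procedure of Charikar et al. [2].

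**$k$-means rounding.** Choose centres $c_0,\dots,c_{k-1}$ whose cost $\sum_ud_u\min_j\|F(u)-c_j\|^2$ is at most $\alpha$ times the minimum, and assign each vertex to a nearest centre. For $Z=(\omega)$ this is `SimpleHerm`. The analysis in [7] allows any partition of small cost. We include the nearest-centre assignment, which never increases the cost.

### 4.2 Analysis

Separated phases are easy to find.

**Lemma 4.1.** *The single phase $\omega$ is separated. For every $r$, independent uniform phases $z_1,\dots,z_r$ are separated with probability at least $1-2^{-r}$.*

Applying Theorem 3.3 at the scale $\eta$ gives the following guarantees.

**Theorem 4.2.** *There is an absolute constant $C_0$ with the following property. Let $Z$ be separated, and suppose that $\gamma_k(G,z_i)\ge\gamma$ for all $i$.*

1. *If $\gamma\ge C_0k^{1+1/r}$, then ball rounding has error at most $2560\,k^{1+1/r}/\gamma$.*
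2. *If $\gamma\ge C_0\alpha k^{1+2/r}$, then $k$-means rounding satisfies the same bound.*

For $Z=(\omega)$, the hypothesis involves only the gap parameter of [7].

## 5 Lower Bounds

### 5.1 The Hard Instances

Consider a group of vertices whose edges point mainly to one level of the chain. We want to add a small weight of violated edges that moves its embedding exactly onto that of a group at another level, for all $r$ phases at once. The next lemma shows that a relative weight of $O(k^{-1/r})$ is always enough. Write $W=\{1,z_1,\bar z_1,\dots,z_r,\bar z_r\}$, and let $e_0,\dots,e_{k-1}$ be the standard basis of $\mathbb R^k$.

**Lemma 5.1.** *There is an absolute constant $C_1$ with the following property. For every even $k\ge4$ and every $Z\in\mathbb T^r$, there are distinct even $a_1,a_2\in[0,k-2]$ and a vector $\nu\in\mathbb R^k$ such that*
$$\|\nu\|_1\le\min\{2,\,C_1k^{-1/r}\},\qquad \sum_{j=0}^{k-1}\nu_j\zeta^j=\zeta^{a_1}-\zeta^{a_2}\quad\text{for all }\zeta\in W .$$
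*Moreover, $|W|\le k$ or $\nu=e_{a_1}-e_{a_2}$.*

Dirichlet's approximation theorem can make the right-hand sides small. This alone does not give a small $\nu$, because the system may be arbitrarily ill-conditioned. We instead apply the pigeonhole principle in an operator norm adapted to $Z$.

The instances have the paired shape that Proposition 3.2 requires. Their parameters are an even $k\ge4$, distinct even levels $a_1,a_2\in[0,k-2]$, a number $\varepsilon\in(0,1/100]$, an integer $s\ge0$, a small $t>0$, and vectors $\mu_1,\mu_2\in\mathbb R_{\ge0}^k$ with the same sum $M\in[1,4]$. The digraph has three parts.

- **Spine.** This is a path $u_{k-1}\to\dots\to u_0$. The edge $u_{j+1}\to u_j$ has weight $t^2$ for odd $j$, weight $1-\varepsilon$ for $j\in\{a_1,a_2\}$, and weight $1$ otherwise.
- **Gadgets.** For $g=1,2$, there is an edge $x_g\to y_g$ of weight $\varepsilon$, and there are *links* $x_g\to u_j$ of weight $\varepsilon t^3\mu_g(j)$.
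- **Decoys.** For $1\le\ell\le s$, there is an edge $x'_\ell\to y'_\ell$ of weight $t^4$ and an edge $x'_\ell\to u_0$ of weight $t^7/2$.

The decoys serve only to make further eigenvectors uninformative. Put $\lambda_*=1-(1+t^3/2)^{-1/2}$. For these digraphs, asymptotic notation refers to $t\to0$ with $k,\varepsilon,s$ fixed, and it is uniform in $z,\mu_1,\mu_2$. For example, $\lambda_*=(1/4+o(1))t^3$.

**Lemma 5.2.** *Fix $\rho>0$, and suppose that $\sum_g(M-\mu_g(a_g))\le\rho$. For all sufficiently small $t$ and all $z\in\mathbb T$, the following hold.*

1. *Every optimal partition has $u_j\in S_j$ and $V_j=1+o(1)$ for all $j$, and $\{h(y_1),h(y_2)\}=\{a_1,a_2\}$.*
2. *$\lambda_1(\mathcal L_z)\le32\varepsilon t^3/k<\lambda_*\le\lambda_2(\mathcal L_z)$, and $\gamma_k(G,z)\ge k/(10\varepsilon\rho)$.*
3. *If $s\ge2$, then $\lambda_2=\dots=\lambda_s=\lambda_*$, and every eigenvector for $\lambda_*$ is supported on the decoy vertices.*
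4. *The bottom eigenfunction $F$ can be scaled so that $F(u_0)=1$, and then $F(u_j)=z^j+o(1)$.*

### 5.2 Result for Arbitrary Rounding

A *$(Z,s)$-spectral algorithm* receives the vertex set, all in-degrees and out-degrees, and the $s$ smallest eigenvalues of each $\mathcal L_{z_i}$ together with their eigenspaces. It outputs a partition into $k$ parts. It may be randomised, and it may use unlimited time and precision. Both roundings of Section 4 are $(Z,1)$-spectral.

**Theorem 5.3.** *There is an absolute constant $c>0$ with the following property. Let $k\ge4$ be even, let $r,s\ge1$ and $\gamma\ge1$, and let $Z\in\mathbb T^r$. For every $(Z,s)$-spectral algorithm there is a weakly connected weighted digraph $G$, with $\gamma_k(G,z)\ge\gamma$ for all $z\in\mathbb T$, on which the algorithm has error at least*
$$c\cdot\min\left\{1,\ \frac{k^{1+1/r}}{\gamma}\right\}$$
*with probability at least $1/2$.*

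This matches Theorem 4.2(1). In particular, no single phase improves on $\omega$ by more than a constant factor, and random phases are optimal up to a constant factor for every $r$. Error $O(k/\gamma)$ is achievable if and only if $r=\Omega(\log k)$.

### 5.3 Result for SimpleHerm

Theorem 4.2(2) improves the error bound of [7] by a factor of order $\alpha k$, but it keeps the assumption $\gamma=\Omega(\alpha k^3)$. This assumption is necessary.

**Theorem 5.4.** *For every even $k\ge200$ and every $\alpha\ge1$, there is a weighted digraph with $\gamma_k(G,\omega)\ge\alpha k^3/6000$ on which some $\alpha$-approximate $k$-means rounding for $Z=(\omega)$ has error at least $0.99$. For $\alpha=1$, this holds for every optimal $k$-means solution.*

In this example a very small set of vertices is embedded well inside the unit circle. The $k$-means objective spends a centre on that set and merges two consecutive clusters.

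## 6 Broader Impact

This work is theoretical. It suggests that, for long chains of clusters, additional phases and a rounding that tolerates outliers may be worth more than additional eigenvectors of one matrix. The lower bounds are worst-case statements. They use edge weights on widely different scales, and they assume that the phases and the number of eigenvectors are fixed before the digraph is chosen. They make no claim about typical data, unweighted digraphs or adaptively chosen phases. We have not optimised the constants.

## A Omitted details from Section 3

The first two proofs use a common family of test functions. Fix an optimal partition and write $\delta=\delta_k(G)$. For $x\in\mathbb R^k$, let $H_x$ take the value $x_jz^j/\sqrt{V_j}$ on $S_j$. The map $x\mapsto H_x$ preserves inner products. Using $|a-b|^2\le2|a|^2+2|b|^2$ on the violated edges, we get
$$\mathcal E_z(H_x)\le Q(x):=\sum_{j=1}^{k-1}w_j\left(\frac{x_j}{\sqrt{V_j}}-\frac{x_{j-1}}{\sqrt{V_{j-1}}}\right)^2+2\sum_{j=0}^{k-1}\frac{B_j}{V_j}x_j^2 .$$
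For $a,b>0$,
$$(a^{-1/2}-b^{-1/2})^2\le\frac1a+\frac1b-\frac4{a+b}=\frac{(a-b)^2}{ab(a+b)} .$$
Hence (1) gives $Q(\mathbf 1)\le2k\delta$. The Rayleigh quotients of two orthogonal vectors sum to at least $\lambda_1+\lambda_2\ge\lambda_2$, so
$$\lambda_2(\mathcal L_z)\le2\delta+\frac{Q(x)}{\|x\|^2}\qquad\text{for every non-zero }x\perp\mathbf 1. \tag{2}$$

**Proof of Lemma 3.1.** Let $V_{\max}=\max_jV_j$ and $x_j=\sqrt{V_j/V_{\max}}$. The first sum in $Q(x)$ vanishes, so $Q(x)\le2k\delta$. Let $x'=x-\bar x\mathbf 1$, where $\bar x\in(0,1]$ is the mean of $x$. Since $\sqrt Q$ is a seminorm, $Q(x')\le8k\delta$.

By (2), $\|x'\|^2\le8k/(200k-2)\le8/199$. Since $\max_jx_j=1$, it follows that
$$(1-\min_jx_j)^2\le2\|x'\|^2\le16/199 .$$
Thus $\min_jx_j^2>1/2$, which is the first claim. By (1), $\sum_jB_j\le k\delta V_{\max}\le2\delta\,\mathrm{vol}(V)$, which is the second. ∎

**Proof of Proposition 3.2.** Take $x_j=j-(k-1)/2$, so that $x\perp\mathbf 1$ and $\|x\|^2=k(k^2-1)/12$. We have
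$$\frac{x_j}{\sqrt{V_j}}-\frac{x_{j-1}}{\sqrt{V_{j-1}}}=\frac{V_j^{-1/2}+V_{j-1}^{-1/2}}2+\frac{x_j+x_{j-1}}2\left(V_j^{-1/2}-V_{j-1}^{-1/2}\right).$$
The squares of the first terms, weighted by $w_j$, sum to at most $\frac12\sum_jw_j(1/V_j+1/V_{j-1})\le k/2$. Minkowski's inequality gives $\sqrt{Q(x)}\le\sqrt{k/2}+\frac{k-1}2\sqrt{Q(\mathbf 1)}$. By (2),
$$\lambda_2(\mathcal L_z)\le2\delta+\frac{6\big(1+(k-1)\sqrt\delta\big)^2}{k^2-1}. \tag{3}$$
We also use the following case of the Cauchy–Schwarz inequality, valid for $a,b>0$ and real $\tau$:
$$\frac4{a+b}\le\frac{(1+\tau)^2}a+\frac{(1-\tau)^2}b. \tag{4}$$

*Odd $k$.* Put $\pi_j=(1-1/k)^2$ for even $j$ and $\pi_j=(1+1/k)^2$ for odd $j$. By (4),
$$4\Phi\le\sum_j\pi_j\frac{w_j+w_{j+1}}{V_j}\le\frac{k+1}2\Big(1-\frac1k\Big)^2+\frac{k-1}2\Big(1+\frac1k\Big)^2=k-\frac1k .$$
Hence $1\le k\sqrt\delta$, and (3) gives $\gamma\le2+6(2k-1)^2/(k^2-1)\le26$.

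*Even $k$.* By (3), $\gamma\delta\le14\delta+16/k^2$. As $\gamma\ge28$, this gives $k^2\delta\le32/\gamma$.

Put $R=w_\ell(1/V_\ell+1/V_{\ell-1})$ and $\tau=R/k$. Choose signs $\sigma_j$ that alternate, except that $\sigma_{\ell-1}=\sigma_\ell=1$. They sum to zero because $\ell$ and $k-\ell$ are even. Apply (4) to each term of $4\Phi$ with $j\ne\ell$. The remaining term is at most $R\le(1+\tau)^2R-2\tau R$. Therefore
$$4\Phi\le\sum_j(1+\tau\sigma_j)^2-2\tau R=k-R^2/k .$$
It follows that $R^2\le k^2\delta\le32/\gamma$, and $w_\ell/(V_\ell+V_{\ell-1})\le R/4\le\sqrt{2/\gamma}$. ∎

The next proof combines a vector-valued discrete form of Kato's inequality [6] with Stampacchia's truncation method [11].

**Proof of Theorem 3.3.** Scale the weights so that $\mathrm{vol}(V)=1$. The violated edges then have total weight $\beta/2$. The function $z_i^h$ has norm one and $\mathcal E_{z_i}(z_i^h)\le2\beta$, so $\kappa_i:=\lambda_1(\mathcal L_{z_i})\le2\beta$.

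Rotate $F_i$ so that $c_i=\langle F_i,z_i^h\rangle_d\ge0$. Expanding $z_i^h$ in eigenfunctions gives $\lambda(1-c_i^2)\le2\beta$, and so
$$\|F_i-z_i^h\|_d^2=2(1-c_i)\le4\beta/\lambda. \tag{5}$$
Averaging over $i$ proves part 1.

For part 2, we first show that $\psi$ is nearly subharmonic. Put $g_i=F_iz_i^{-h}$. The eigenvalue equation at $u$ reads
$$(1-\kappa_i)\,d_u\,g_i(u)=\sum_{e=uv}w_e\,\zeta_{i,e,u}\,g_i(v).$$
The sum runs over the edges at $u$ in both directions. Each $\zeta_{i,e,u}$ has modulus one and equals $1$ if $e$ is satisfied. Rearranging,
$$d_u\big(g_i(u)-1\big)=\sum_{e=uv}w_e\zeta_{i,e,u}\big(g_i(v)-1\big)+\sum_{e=uv}w_e(\zeta_{i,e,u}-1)+\kappa_id_ug_i(u).$$
Take the root mean square over $i$. The triangle inequality gives
$$\sum_{e=uv}w_e\big(\psi(u)-\psi(v)\big)\le2b_u+2\beta d_u\|F(u)\|. \tag{6}$$
The right-hand sides are non-negative. They sum to at most $4\beta$, because $\sum_ud_u\|F(u)\|\le1$ by the Cauchy–Schwarz inequality.

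Next, let $\phi=\min\{1,\max\{0,2\psi/\eta-1\}\}$. This is a non-decreasing $(2/\eta)$-Lipschitz function of $\psi$ with values in $[0,1]$. Multiplying (6) by $\phi(u)$ and summing over $u$, we obtain
$$\sum_{u\to v}w(u,v)\big(\phi(u)-\phi(v)\big)^2\le\frac2\eta\sum_{u\to v}w(u,v)\big(\phi(u)-\phi(v)\big)\big(\psi(u)-\psi(v)\big)\le\frac{8\beta}\eta .$$
The violated edges contribute at most $2\beta$ to $\mathcal E_{z_1}(\phi z_1^h)$. Hence $\mathcal E_{z_1}(\phi z_1^h)\le10\beta/\eta$.

Finally, $\phi$ is supported on $U=\{\psi>\eta/2\}$, and part 1 gives $\mathrm{vol}(U)\le16\beta/(\lambda\eta^2)\le0.16$. By (5), $\|F_1\mathbf 1_U\|_d\le0.4+0.2=0.6$. Thus $|\langle F_1,\phi z_1^h\rangle_d|\le0.6\|\phi\|_d$, and so
$$\mathcal E_{z_1}(\phi z_1^h)\ge0.64\,\lambda\|\phi\|_d^2\ge0.64\,\lambda\,\mathrm{vol}\{\psi\ge\eta\}.$$
Comparing the two bounds on $\mathcal E_{z_1}(\phi z_1^h)$ proves part 2. ∎

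## B Omitted details from Section 4

**Proof of Lemma 4.1.** We use $|e^{\mathrm i\theta}-1|\ge2|\theta|/\pi$ for $|\theta|\le\pi$. For $0<q<k$ this gives $|\omega^q-1|\ge2/(\pi(k+1))\ge1/(4k)$, so $\omega$ is separated.

For random phases and fixed $q\neq0$, the numbers $z_i^q$ are independent and uniform. Markov's inequality gives
$$\mathbb P\Big[\sum_i|z_i^q-1|^2\le r\Delta^2\Big]\le\left(\frac{e^{1/2}}{2\pi}\int_{\mathbb R}e^{-2\theta^2/(\pi^2\Delta^2)}\,d\theta\right)^r\le(2\Delta)^r=\frac{2^{-r}}k .$$
A union bound over $0<q<k$ finishes the proof. ∎

**Proof of Theorem 4.2.** Take $C_0=320000$, scale so that $\mathrm{vol}(V)=1$, and fix an optimal partition. Put $\lambda=\gamma\delta_k(G)$. In both parts $\gamma\ge C_0k^{1+1/r}$, so Lemma 3.1 gives $V_j\ge1/(2k)$ and $\beta/\lambda\le2/\gamma$. Since $k^{1+1/r}\ge k^{2/r}$, we also have $2/\gamma\le\eta^2/100$.

Rotating the $F_i$ is an isometry of the embedding, so we may assume the conclusions of Theorem 3.3. Call $u$ an *outlier* if $\psi(u)\ge\eta$, and let the *core* of $S_j$ consist of its other vertices. The outliers have total volume
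$$\xi\le\frac{32}{\gamma\eta}=\frac{1280\,k^{1/r}}\gamma\le\frac14\min_jV_j .$$
It suffices to show that each output cluster contains exactly one whole core. In that case every $A_j\triangle S_j$ consists of outliers, and the error is at most $2k\xi$.

*Ball rounding.* Suppose that fewer than $k$ clusters have been formed, and that each contains one whole core and meets no other. An unassigned core has diameter at most $2\eta$ and volume greater than $\xi$. The chosen ball of radius $2\eta$ therefore contains a vertex $u$ of some unassigned core. That whole core lies within $4\eta$ of $F(c)$. Every other core is at distance at least $\Delta-2\eta=8\eta$ from $F(u)$, and hence at least $6\eta$ from $F(c)$. The claim follows by induction.

*$k$-means rounding.* By Theorem 3.3(1), the chosen centres have cost at most $8\alpha/\gamma$. If no centre were within $\Delta/4$ of some $p_j$, the core of $S_j$ alone would cost at least
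$$\frac3{8k}(0.15\Delta)^2>\frac1{2000\,k^{1+2/r}}>\frac{8\alpha}\gamma .$$
So each of the $k$ disjoint balls of radius $\Delta/4$ around the $p_j$ contains exactly one centre. A core vertex is within $0.35\Delta$ of its own centre and at least $0.65\Delta$ from every other centre. The claim follows. ∎

## C Omitted details from Section 5

The first step of the following proof is an elementary extrapolation bound of Turán type [12]. We also use a standard volume estimate. In a real normed space of dimension at most $n$, a ball of radius $R$ contains at most $(1+2R/\tau)^n$ points at mutual distances greater than $\tau$, and so it is covered by that many balls of radius $\tau$.

**Proof of Lemma 5.1.** Let $m=|W|\le3r$. Fix an absolute constant $K$ such that $12m^2\,33^{2m}\le K^r$ whenever $m\le 3r$, and put $C_1=10K$.

If $k<(5K)^r$, then $C_1k^{-1/r}>2$, and we take $a_1=0$, $a_2=2$ and $\nu=e_0-e_2$. From now on assume $k\ge(5K)^r$. Then $m\le k$ and $C_1k^{-1/r}\le2$.

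Let $P$ be the complex space of sequences $p(j)=\sum_{\zeta\in W}c_\zeta\zeta^j$, $j\in\mathbb Z$. The shift $(Tp)(j)=p(j+1)$ is diagonal in the basis $(\zeta^j)_{\zeta\in W}$. Write $\|p\|_\infty=\max_{0\le j<k}|p(j)|$.

*Step 1: a norm in which the shift is nearly an isometry.* Let $n=\lfloor k/m\rfloor\ge k/(2m)$. Every $p\in P$ satisfies $\prod_{\zeta\in W}(T^n-\zeta^n)p=0$. The first and last coefficients of this recurrence have modulus one, and the moduli of all its coefficients sum to at most $2^m$. So extending an interval of at least $mn$ integers by $n$ on both sides increases the maximum of $|p|$ by a factor of at most $2^m$.

Choose an even $a_1$ with $|a_1-k/2|\le1$. For $j\notin[0,k-1]$ we have $|j-a_1|\ge k/4$, and hence
$$|p(j)|\le2^{m(|j-a_1|/n+1)}\|p\|_\infty\le2^{|j-a_1|/L}\|p\|_\infty,\qquad L:=\frac k{6m^2}.$$
The norm $N(p)=\sup_{j\in\mathbb Z}2^{-|j-a_1|/L}|p(j)|$ therefore satisfies
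$$|p(a_1)|\le N(p)\le\|p\|_\infty. \tag{7}$$
In the operator norm induced by $N$, we have $\|T^q\|\le2$ whenever $|q|\le L$.

*Step 2: many powers of the shift are close together.* There are at least $L/2$ even integers $q\in[0,L]$. The corresponding operators $T^q$ lie in the ball of radius $2$ in the space of diagonal operators, which has real dimension $2m$. Cover this ball by $33^{2m}$ balls of radius $1/8$. One of them yields a set $J$ of even integers in $[0,L]$ with
$$|J|\ge\frac L{2\cdot33^{2m}}\ge\frac k{K^r}\ge5^r,\qquad\|T^q-T^{q'}\|\le\frac14\quad\text{for }q,q'\in J .$$
Fix $q_0\in J$. Then $\|T^{q-q_0}-I\|\le1/2$ for all $q\in J$.

*Step 3: their logarithms lie in dimension $r$.* For $q\in J$, define $X_q=\log T^{q-q_0}$ by the power series about $I$. Then $\|X_q\|\le\ln2<1$. The operator $X_q$ is diagonal, and its entry at $\zeta$ is the principal logarithm of $\zeta^{q-q_0}$. These entries are purely imaginary, vanish at $\zeta=1$, and change sign under $\zeta\mapsto\bar\zeta$. Hence all the $X_q$ lie in a real subspace of dimension at most $r$.

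Put $\tau=5|J|^{-1/r}\le1$. Since $(1+2/\tau)^r<|J|$, there are $q>q'$ in $J$ with $\|X_q-X_{q'}\|\le\tau$. Diagonal operators commute, so
$$\|T^{q-q'}-I\|=\|e^{X_q-X_{q'}}-I\|\le e^\tau-1\le2\tau\le C_1k^{-1/r}.$$

*Step 4: duality.* Let $a_2=a_1+q-q'$. This number is even, and $a_1<a_2\le k/2+1+k/6\le k-2$. By (7), every $p\in P$ satisfies
$$|p(a_1)-p(a_2)|\le N\big((T^{q-q'}-I)p\big)\le C_1k^{-1/r}\|p\|_\infty .$$
The Hahn–Banach theorem gives $\nu\in\mathbb C^k$ with $\|\nu\|_1\le C_1k^{-1/r}$ and $\sum_j\nu_jp(j)=p(a_1)-p(a_2)$ for all $p\in P$. As $P$ is closed under conjugation, the real part of $\nu$ has the same properties. ∎

**Proof of Lemma 5.2.** *Part 1.* Consider the planted partition, whose level function $h_0$ is given by
$$h_0(u_j)=j,\qquad h_0(y_g)=a_g,\qquad h_0(x_g)=a_g+1,\qquad h_0(y'_\ell)=0,\qquad h_0(x'_\ell)=1 .$$
All its clusters have volume $1+O(t^2)$. It violates only links, of total weight at most $\varepsilon\rho t^3$. By (1),
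$$k\,\delta_k(G)\le2\varepsilon\rho t^3+O(t^4). \tag{8}$$

Now take an optimal partition. Since $\mathrm{vol}(V)=k+o(1)$, (1) and (8) show that its violated edges have total weight $O(t^3)$. It therefore satisfies all spine edges and both edges $x_g\to y_g$. The spine has $k$ vertices, so $h(u_j)=j$.

In particular, $w_j\ge t^2$ for $1\le j<k$, and all $V_j=\Theta(1)$. The second sum in (1) now gives $(V_j-V_{j-1})^2=O(t)$, so every $V_j$ equals $1+o(1)$. The spine vertices at the levels $a_1,a_1+1,a_2,a_2+1$ have degree $1-\varepsilon+o(1)$, and the decoys have volume $o(1)$. Each of these four levels must therefore receive exactly one of the four gadget vertices. As $h(x_g)=h(y_g)+1$, part 1 follows.

We also note that $\delta_k(G)>0$. Otherwise (1) would give $w_1=V_0=V_1=w_1+w_2$, although $w_2\ge t^2$.

*Part 2.* The links have total weight at most $8\varepsilon t^3$, and $\mathrm{vol}(V)\ge k$. So $z^{h_0}$ has Rayleigh quotient at most $32\varepsilon t^3/k\le0.08\,t^3<\lambda_*$.

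Delete the row and column of $u_0$ from $\mathcal L_z$. The remaining matrix is block diagonal. It has one $2\times2$ block for each decoy, with smallest eigenvalue $\lambda_*$, and a *main block* for the gadgets and the rest of the spine. We claim that the smallest eigenvalue of the main block is at least $(1/2-o(1))t^3$, which exceeds $\lambda_*$.

Let $H$ vanish at $u_0$ and on the decoys, with $\|H\|_d=1$ and $\mathcal E_z(H)\le t^3$. All values of $H$ are $O(1)$. Every spine edge has weight at least $t^2$, so $|H(u_{j+1})-zH(u_j)|\le\sqrt t$, and $H=o(1)$ on the spine. Likewise $|H(x_g)-zH(y_g)|=o(1)$. Hence $2\varepsilon\sum_g|H(x_g)|^2=1+o(1)$. The links alone contribute
$$\varepsilon t^3M\sum_g|H(x_g)|^2+o(t^3)=(M/2+o(1))\,t^3$$
to $\mathcal E_z(H)$. Since $M\ge1$, this proves the claim.

Cauchy interlacing now gives $\lambda_2(\mathcal L_z)\ge\lambda_*$. Together with (8), this yields $\gamma_k(G,z)\ge(1-o(1))k/(8\varepsilon\rho)\ge k/(10\varepsilon\rho)$.

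*Part 3.* Interlacing also gives $\lambda_s(\mathcal L_z)\le\lambda_*$. Let $f_*$ be the bottom eigenvector of one decoy block, extended by zero. Then $(\mathcal L_z-\lambda_*I)f_*$ is a non-zero multiple of the indicator of $u_0$. Any eigenvector $f$ of $\mathcal L_z$ for $\lambda_*$ is orthogonal to this vector, so $f(u_0)=0$. The restriction of $f$ to the main block then solves that block's eigenvalue equation at $\lambda_*$. By the claim, this restriction is zero.

*Part 4.* Let $F$ be a bottom eigenfunction with $\|F\|_d=1$, and put $\theta=|F(u_0)|\sqrt{\mathrm{vol}(V)}$. The function $F-F(u_0)z^{h_0}$ vanishes at $u_0$, so its energy $\mathcal E_z$ is at least $\lambda_*$ times its squared norm. The triangle inequality gives
$$\sqrt{\lambda_*}\,(1-\theta)\le\sqrt{0.08\,t^3}\,(1+\theta).$$
Since $\lambda_*\ge0.24\,t^3$, we get $\theta\ge1/4$. Moreover, $\mathcal E_z(F)\le t^3$ implies $|F(u_{j+1})-zF(u_j)|\le\sqrt t$. Dividing by $F(u_0)$ proves part 4. ∎

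**Proof of Theorem 5.3.** We may assume that $s\ge2$. Take $a_1,a_2,\nu$ from Lemma 5.1, and set
$$\rho_0=\min\{2,C_1k^{-1/r}\},\qquad\sigma_j=|\nu_j|+\frac{\rho_0}k,\qquad\varepsilon=\min\Big\{\frac1{100},\frac k{20\rho_0\gamma}\Big\}.$$
Then $\|\sigma\|_1\le2\rho_0$, and $M:=1+\|\sigma\|_1/2$ lies in $[1,3]$.

*A symmetric digraph.* Let $G_0$ be the instance with $\mu_1=\mu_2=(e_{a_1}+e_{a_2}+\sigma)/2$. Lemma 5.2 applies to it with $\rho=8$. For $\zeta\in W$, let $F^\zeta$ be its bottom eigenfunction at the phase $\zeta$, scaled so that $F^\zeta(u_0)=1$. The bottom eigenvalue is simple, so this function is unique. Consequently,
$$F^\zeta(x_1)=F^\zeta(x_2),\qquad F^{\bar\zeta}=\overline{F^\zeta},\qquad F^1\equiv1 .$$

We claim that there are real vectors $\nu^{(t)}$, converging to $\nu$ as $t\to0$, such that
$$\sum_j\nu^{(t)}_jF^\zeta(u_j)=F^\zeta(u_{a_1})-F^\zeta(u_{a_2})\qquad\text{for all }\zeta\in W. \tag{9}$$
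If $\nu=e_{a_1}-e_{a_2}$, take $\nu^{(t)}=\nu$. Otherwise $|W|\le k$. By Lemma 5.2(4), the matrix of the system (9) converges to the Vandermonde matrix $(\zeta^j)$, which has full row rank, and $\nu$ solves the limiting system. Hence (9) has complex solutions that converge to $\nu$. Conjugation permutes its equations, so their real parts are solutions too.

*Breaking the symmetry.* Let $G$ be the instance with
$$\mu_1=e_{a_1}+\frac{\sigma-\nu^{(t)}}2,\qquad\mu_2=e_{a_2}+\frac{\sigma+\nu^{(t)}}2 .$$
These vectors are non-negative for small $t$, because $\sigma_j>|\nu_j|$. Their sum is the same as in $G_0$, and (9) says that $\sum_j(\mu_1(j)-\mu_2(j))F^\zeta(u_j)=0$. So each sum $\sum_j\mu_g(j)F^\zeta(u_j)$ is the same as in $G_0$. Taking $\zeta=1$ shows that both vectors have sum $M$. Thus $G$ and $G_0$ have the same in-degrees and out-degrees.

Since $\sum_g(M-\mu_g(a_g))\le\|\sigma\|_1\le2\rho_0$, Lemma 5.2(2) gives
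$$\gamma_k(G,z)\ge\frac k{20\varepsilon\rho_0}\ge\gamma\qquad\text{for all }z\in\mathbb T .$$

*The algorithm's input does not change.* The function $F^\zeta$ satisfies the eigenvalue equation in $G$ with the same eigenvalue as in $G_0$. At $x_g$, this holds because $\sum_j\mu_g(j)F^\zeta(u_j)$ is unchanged. At $u_j$, it holds because $F^\zeta(x_1)=F^\zeta(x_2)$ and $\mu_1(j)+\mu_2(j)$ is unchanged. No other equation is affected.

This eigenvalue is below $\lambda_*$, so by Lemma 5.2(2) it is the simple bottom eigenvalue of $G$. By Lemma 5.2(3), the next $s-1$ eigenvalues equal $\lambda_*$ in both digraphs. The eigenspaces for $\lambda_*$ also agree, since they are supported on the decoys and the two Laplacians have the same decoy columns.

Let $G'$ be obtained from $G$ by exchanging the names of the two gadgets. This exchange fixes $G_0$, so the algorithm receives the same input on $G$, $G_0$ and $G'$.

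*No output fits both digraphs.* Let $\mathcal S$ be optimal for $G$, and let $\mathcal S'$ be its image under the exchange, which is optimal for $G'$. By Lemma 5.2(1), one of these partitions puts $y_1$ with $u_{a_1}$, and the other puts $y_1$ with $u_{a_2}$.

All their clusters have volume $1+o(1)$, while $y_1$ and the spine vertices have degree at least $\varepsilon$. An output with error at most $\varepsilon/2$ on both digraphs would therefore classify these vertices correctly for both partitions. It would put $y_1$ with both $u_{a_1}$ and $u_{a_2}$, and it would also separate $u_{a_1}$ from $u_{a_2}$. This is impossible.

Hence, on one of the two digraphs, the error exceeds $\varepsilon/2$ with probability at least $1/2$. Finally,
$$\frac\varepsilon2\ge\min\Big\{\frac1{200},\ \frac{k^{1+1/r}}{40\,C_1\gamma}\Big\}. \qquad∎$$

**Remark.** When $k>C_1^r$, the lower bound does not rely on ties between optimal partitions. In that case $\rho_0<1$. The placement $h(y_1)=a_2$, $h(y_2)=a_1$ violates links of weight at least $2\varepsilon t^3$ in $G$, so by (1) and (8) it is not optimal. The optimal partition is then unique outside the decoys.

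**Proof of Theorem 5.4.** Take the instance with
$$s=0,\qquad a_1=0,\qquad a_2=2,\qquad\mu_1=\mu_2=e_0+e_{k-1},\qquad\varepsilon=\frac{200}{\alpha k^2}\le\frac1{200}.$$
Lemma 5.2 applies with $M=2$ and $\rho=3$, and gives $\gamma_k(G,\omega)\ge\alpha k^3/6000$.

Scaling the embedding does not affect $k$-means, so we may assume that $F(u_j)=\omega^j+o(1)$. The eigenvalue equations at $y_g$ and $x_g$ give
$$F(y_g)=\frac{\bar\omega F(x_g)}{1-\lambda_1},\qquad\big(2t^3-2\lambda_1+O(t^6)\big)F(x_g)=\omega t^3\big(1+\omega^{k-1}+o(1)\big).$$
For $k\ge200$ we have $|1+\omega^{k-1}|/2\le\cos(0.495)<0.881$ and $\lambda_1/t^3\le32\varepsilon/k<0.001$. All four gadget vertices are therefore embedded in the disc of radius $0.89$ about the origin. For small $t$, they are at distance at least $0.1$ from every spine vertex.

Call a $k$-means solution *faithful* if it puts the $k$ spine vertices in distinct clusters. In a faithful solution, $y_1$ shares a cluster with a spine vertex of some degree $d\ge\varepsilon$. Its cost is therefore at least
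$$\frac{\varepsilon d}{\varepsilon+d}\,(0.1)^2\ge\frac\varepsilon{200}=\frac1{\alpha k^2}. \tag{10}$$
An unfaithful solution has a cluster that contains no spine vertex. By Lemma 5.2(1), its error is at least $(1-\varepsilon)/(1+o(1))\ge0.99$.

Let $\mathcal P$ be the unfaithful partition whose parts are $\{x_1,y_1,x_2,y_2\}$, $\{u_4,u_5\}$ and the remaining spine vertices as singletons. For small $t$, every vertex is nearest to the weighted centroid of its own part. The cost of $\mathcal P$ is at most
$$(1/2+\varepsilon)|\omega-1|^2+o(1)<1/k^2 .$$

For $\alpha=1$, comparison with (10) shows that every optimal solution is unfaithful. For general $\alpha$, either some optimal solution is unfaithful, or the optimal cost is at least $1/(\alpha k^2)$ and $\mathcal P$ is $\alpha$-approximate. In both cases there is an $\alpha$-approximate solution with error at least $0.99$. ∎
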